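# A Short Proof of the Regret Bound for Hybrid Reinforcement Learning in Tabular MDPs with Shifted Transition Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits MIN-UCB-VI, the algorithm of Wu, Zheng, Zuo, Xu and Kong (2026) for learning a tabular Markov decision process (MDP) with offline data from a shifted environment. We give a short, self-contained proof of their main theorem, the instance-independent regret bound. One potential function replaces their nested error recursions and total-variance lemma, and one argument covers both terms of the minimum in the bound. The only probabilistic tools quoted are the inequalities of Markov and Ville. For the same algorithm, the proof reduces the bias term by a factor of $H$. It also reduces the additive lower-order term, which the original statement suppresses, by a factor of $H^2$.

## 1 Introduction

In hybrid reinforcement learning (RL), an agent explores a target environment while holding trajectories recorded in a source environment. These trajectories save exploration when the two environments are close, but can mislead the agent otherwise. MIN-UCB-VI (Wu et al., 2026) therefore computes one optimistic estimate from online data and another from pooled data, and keeps the smaller. Theorem 1 of that paper bounds its regret by the better of an online rate and a pooled rate.

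The original proof imports five lemmas. It unrolls a recursion for the error of the optimistic value function, squares the result, and substitutes it into a second recursion. The bias between the environments is carried through both, and ends with a higher power of the horizon than in the accompanying lower bound. This raises a question:

*Can the regret of MIN-UCB-VI be bounded by a single recursion that charges the bias once per step?*

We show that it can. Our contributions are as follows.

- We prove the regret bound from a one-step inequality for the potential
$$(V^k_h-V^{\pi^k}_h)+(V^k_h-V^*_h)^2+\lambda(1-V^*_h)^2,$$
with values scaled to $[0,1]$. The two squares cancel the two variances that arise in a Bellman update.
- We prove the one concentration inequality that is needed. It allows for pooled samples from two different kernels and for random offline counts.
- We obtain smaller bias and lower-order terms, as shown in Table 1.

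| | Wu et al. (2026, Appendix B) | This paper |
|---|---|---|
| Concentration | Three families of inequalities, quoted | One family, proved |
| Optimism | Quoted monotonicity lemma | Triangle inequality and AM–GM |
| Error propagation | Nested recursions and a total-variance lemma | One potential |
| Linear program | Rearrangement claim adapted from bandits | Counting poorly covered pairs |
| Bias term | $K\max\{H^3\nu_{\max},H^4\nu_{\max}^2\}$ | $KH^2\nu_{\max}$ |
| Lower-order term | $H^3S^2AL^2$ | At most $HS^2AL^2$ |

**Table 1:** Comparison of the two proofs, with constants omitted. The symbols are defined in Section 3.

## 2 Related Work

### 2.1 Online RL

Azar et al. (2017) attained the minimax rate with Bernstein bonuses. They, and Zanette and Brunskill (2019), compare the variances of the estimated and optimal values through the difference of these values. Zhang et al. (2021) showed that a sufficiently large Bernstein bonus propagates optimism by monotonicity. Our Lemma 2 is a short form of that principle. Zamir et al. (2026) remove the logarithms from the leading term of the expected regret, using a different bonus.

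The closest work in technique is Lee and Oh (2025). We take three ideas from their analysis: separating variances from counts with a free parameter, absorbing variances into quadratic corrections, and truncating an episode at a stopping time. Their algorithm uses no empirical variances and no offline data, so their theorem does not imply the one proved here. They also need a quasi-optimism argument, which we do not.

### 2.2 Hybrid RL

Xie et al. (2021) combine offline and online data from a single environment. Shifted dynamics are treated by Qu et al. (2025) under separation and reachability conditions, and by Zhang and Sinclair (2026) in linear mixture MDPs. The model, algorithm and theorem studied here are due to Wu et al. (2026). We know of no earlier proof of the theorem other than theirs.

### 2.3 Hybrid Bandits

Taking the minimum of two confidence bounds is due to Cheung and Lyu (2024), as is the linear program that measures offline coverage. Sentenac et al. (2025) study a comparable coverage measure for unbiased data.

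## 3 Preliminaries

### 3.1 Notations

Write $[N]=\{1,\dots,N\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. For a distribution $p$ and a function $f$ on the states, $pf$ is the mean and $\mathbb V_p(f)$ is the variance.

### 3.2 Episodic Tabular Markov Decision Processes

The target MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $\rho$. Its rewards $r(s,a)\in[0,1]$ are known, and its time-homogeneous kernel $P^{\rm tar}$ is unknown. Let $V^\pi_h$ be the value function of a policy $\pi$ at step $h$, and let $V^*_h,Q^*_h$ be the optimal value functions. All values vanish at step $H+1$, and
$$Q^*_h(s,a)=r(s,a)+P^{\rm tar}_{s,a}V^*_{h+1},\qquad V^*_h(s)=\max_aQ^*_h(s,a).$$

### 3.3 Hybrid RL in Tabular MDPs

The agent first receives i.i.d. trajectories of length $H$, generated by a behavior policy under a kernel $P^{\rm src}$. They contain $N^{\rm src}_{s,a}$ transitions from $(s,a)$. It then plays $K$ episodes in the target MDP, observing $H$ transitions in each. Let $N^k_{s,a}$ count the online transitions from $(s,a)$ before episode $k$.

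### 3.4 Regret Minimization

If $\pi^k$ is the policy played in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\rho\big(V^*_1-V^{\pi^k}_1\big).$$
We fix $\delta\in(0,1)$ and put $L=\log(SAKH/\delta)$.

### 3.5 Auxiliary Input: Valid Bias Bound

The agent knows numbers $\nu(s,a)\ge\|P^{\rm tar}_{s,a}-P^{\rm src}_{s,a}\|_1$. Their maximum is $\nu_{\max}$.

## 4 Algorithm and Theoretical Results

In this section we recall the algorithm and state the regret bound.

### 4.1 MIN-UCB-VI for Regret Minimization

The algorithm has two *branches*. At $(s,a)$, the online branch uses $m_{s,a}=0$ offline transitions, and the hybrid branch uses all $m_{s,a}=N^{\rm src}_{s,a}$ of them. Before episode $k$, a branch thus holds $n^k_{s,a}=m_{s,a}+N^k_{s,a}$ next states. Let $\hat P^k_{s,a}$ be their empirical distribution.

Set $V^k_{H+1}=0$. For $h=H,\dots,1$, each branch forms the estimate
$$H\wedge\big(r(s,a)+\hat P^k_{s,a}V^k_{h+1}+b^k_h(s,a)\big),$$
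where
$$b^k_h(s,a)=c_1\sqrt{\frac{\mathbb V_{\hat P^k_{s,a}}(V^k_{h+1})\,L}{n^k_{s,a}}}+\frac{c_2HL}{n^k_{s,a}}+\frac{H\nu(s,a)\,m_{s,a}}{n^k_{s,a}}.$$
The estimate is $H$ when $n^k_{s,a}=0$. Then $Q^k_h(s,a)$ is the smaller of the two estimates, and $V^k_h(s)=\max_aQ^k_h(s,a)$. The agent plays a deterministic policy $\pi^k$ that is greedy for $Q^k$.

### 4.2 Instance-Independent Regret Upper Bound

Let $\tau_*$ be the value of the linear program
$$\max\Big\{\tau:\ \tau\le N^{\rm src}_{s,a}+x_{s,a}\text{ and }x_{s,a}\ge0\text{ for all }(s,a),\ \ \sum_{s,a}x_{s,a}=KH\Big\}.\tag{LP}$$
The uniform choice of $x$ shows that $\tau_*\ge KH/(SA)$.

**Theorem 1.** *Let $c_1\ge6$ and $c_2\ge40$. There is a constant $C$, depending only on $c_1$ and $c_2$, such that with probability at least $1-\delta$, MIN-UCB-VI satisfies*
$$\mathrm{Regret}(K)\le C\min\left\{HL\sqrt{SAK}+HS^2AL^2,\ \ KH^2\nu_{\max}+KHL\sqrt{\frac H{\tau_*}}+\frac{KH^2SL^2}{\tau_*}\right\}.\tag{1}$$
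*In particular, with $\tilde\nu_{\max}=40\max\{H^2\nu_{\max},H^3\nu_{\max}^2\}$,*
$$\mathrm{Regret}(K)\le CLH\min\left\{\sqrt{SAK},\ K\tilde\nu_{\max}+K\sqrt{\frac H{\tau_*}}\right\}+CHS^2AL^2.\tag{2}$$

**Remark 1.** The proof is in Appendix B. Bound (2) is Theorem 1 of Wu et al. (2026) with its lower-order term displayed. Their proof obtains $3000H^3S^2AL^2$ for this term and drops it when passing to $\tilde{\mathcal O}$ notation. Bound (1) is stronger: its leading terms agree, up to $L$, with the lower bound stated in their Section 5.1.

**Remark 2.** The lower-order terms in (1) are absorbed by the leading terms, at the cost of a factor $L$, when $K\ge S^3A$ and $\tau_*\ge S^2H$ respectively. The first condition implies the second. For smaller $K$ we do not claim the bound without an additive term, and the original proof does not give it either. With no offline data, that would be minimax regret without burn-in, which Chen et al. (2026) report as known only for time-inhomogeneous MDPs.

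**Remark 3.** Wu et al. specify $c_1,c_2$ as constants chosen to ensure optimism. Theorem 1 covers the values $20/3$ and $400/9$ on which their optimism argument rests. One of their later lemmas writes $2$ and $10$ instead, and we make no claim for that pair.

## 5 Conclusion

The instance-independent regret bound for MIN-UCB-VI follows from one concentration inequality, one potential and a count of poorly covered pairs. Since the potential is unrolled only once, the bias costs $O(H\nu_{\max})$ per step. We have not treated the gap-dependent or policy-identification results of Wu et al. It would be interesting to know whether the potential also shortens those proofs.

## Appendix A. Notations

If $A=1$ the regret is zero, so assume $A\ge2$. Then $L\ge\log2$. The letter $C$ denotes constants that depend only on $c_1,c_2$ and may change between occurrences.

**From now on, all rewards, values and bonuses are divided by $H$.** Thus all value functions lie in $[0,1]$.

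The argument applies to either branch, with the following parameters.

| Branch | $m_{s,a}$ | $\beta$ | $\tau$ | $d=KH/\tau$ |
|---|---|---|---|---|
| Online | $0$ | $0$ | $KH/(SA)$ | $SA$ |
| Hybrid | $N^{\rm src}_{s,a}$ | $\nu_{\max}$ | $\tau_*$ | $KH/\tau_*$ |

In both rows, $\tau$ is the value of (LP) with $m_{s,a}$ in place of $N^{\rm src}_{s,a}$.

When the branch, the episode $k$ and the pair $(s,a)$ are fixed, we drop them from $n$, $m$, $\hat P$, $P^{\rm src}$, $\nu$ and $r$, and write
$$P=P^{\rm tar}_{s,a},\qquad \varepsilon=\frac Ln,\qquad w=\frac mn,\qquad \sigma(f)=\sqrt{\mathbb V_P(f)},\qquad \hat\sigma(f)=\sqrt{\mathbb V_{\hat P}(f)}.$$
The bonus is then $b=c_1\hat\sigma(V^k_{h+1})\sqrt\varepsilon+c_2\varepsilon+w\nu$, and $w\nu\le\beta$.

Let $(s^k_h,a^k_h)_{h\in[H]}$ be the trajectory of episode $k$. Let $\mathbb E_k$ denote expectation given everything before that episode, including the offline data and $\pi^k$. Finally, put
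$$D_h=V^k_h-V^*_h,\qquad U_k=\sum_{h=1}^H\frac1{1+n^k_{s^k_h,a^k_h}}.$$

## Appendix B. Proof for Instance-Independent Regret Upper Bound

We prove five lemmas and then combine them. We use Ville's inequality (Ville, 1939): a nonnegative supermartingale that starts at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

The first lemma applies it over a grid of parameters, which is a standard method (see Howard et al., 2021). The grid is placed so that its size does not depend on the amount of offline data.

**Lemma 1 (Good event).** *With probability at least $1-7\delta/8$,*
$$|(\hat P-P)f|\le6\hat\sigma(f)\sqrt\varepsilon+30\varepsilon+2w\,|(P^{\rm src}-P)f|\tag{3}$$
*for both branches, all $k\in[K]$, all $(s,a)$ with $n\ge1$, and every $f$ that is one of $V^*_2,\dots,V^*_{H+1}$ or the indicator of a state.*

*Proof.* If $S=1$ then $\hat P=P$, so assume $S\ge2$. Fix the branch, $(s,a)$ and $f$. Put $\ell=4L$, $g=f-Pf$ and $\gamma=|P^{\rm src}g|$.

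List the next states $X$ that the branch records at $(s,a)$ in the order they are generated, offline ones first. Given the past, $g(X)$ has mean $\pm\gamma$ for an offline sample and $0$ for an online sample. Also $e^{y-y^2}\le1+y$ for $|y|\le1/2$. So for fixed $\theta\in(0,1/2]$ and either sign, the running product of
$$\exp\big(\pm\theta g(X)-\theta^2g(X)^2-\theta\gamma\mathbf 1\{X\text{ is offline}\}\big)$$
is a supermartingale. By Ville's inequality, except with probability $2e^{-\ell}$, we have for all $k$
$$n|\hat Pg|\le\theta T+\ell/\theta+m\gamma,\qquad\text{where }T=n\hat Pg^2.\tag{4}$$

To choose $\theta$, we locate $T$. Its offline part $R$ satisfies $R\le T\le R+KH$. Moreover, $R$ is a sum of independent variables in $[0,H]$, one per trajectory. Since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality for $e^{\pm R/H}$ gives
$$\tfrac12\mathbb ER-H\ell\le R\le2\,\mathbb ER+H\ell$$
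except with probability $2e^{-\ell}$. Define $T'=\max\{4\ell,T\}$ and the deterministic number $T_0=\max\{4\ell,\frac12\mathbb ER-H\ell\}$. Then
$$T_0\le T'\le4T_0+5H\ell+KH\le6KH\,T_0.$$

Require (4) for each $\theta=\sqrt{\ell/(iT_0)}$ with $i\in[6KH]$. For $i=\lceil T'/T_0\rceil$, the ratio $y=\sqrt{iT_0/T'}$ lies in $[1,\sqrt2]$, so
$$\theta T+\ell/\theta\le(y^{-1}+y)\sqrt{\ell T'}\le\sqrt{18LT'}.$$
Let $t=|\hat Pg|\le1$. Since $\hat Pg^2=\hat\sigma(f)^2+t^2$, we have $T'/n\le\hat\sigma(f)^2+t+16\varepsilon$. Hence (4) and AM–GM give
$$t\le\hat\sigma(f)\sqrt{18\varepsilon}+\sqrt{18\varepsilon(t+16\varepsilon)}+w\gamma\le\hat\sigma(f)\sqrt{18\varepsilon}+\tfrac14t+22\varepsilon+w\gamma.$$
Solving for $t$ yields (3).

There are two branches, $SA$ pairs and at most $H-1+S\le SH$ nonzero functions $f$. The total failure probability is therefore at most
$$2S^2AH\,(12KH+2)\,e^{-4L}\le\frac{28\,\delta}{S^2A^3}\le\frac{7\delta}8.\qquad\blacksquare$$

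Lemmas 2–4 are deterministic consequences of (3) at a fixed episode $k$. Since $V^*_{h+1}$ takes values in $[0,1]$, we have $|(P^{\rm src}-P)V^*_{h+1}|\le\nu/2$. So (3) gives
$$|(\hat P-P)V^*_{h+1}|\le6\hat\sigma(V^*_{h+1})\sqrt\varepsilon+30\varepsilon+w\nu.\tag{5}$$

**Lemma 2 (Optimism).** *On the good event, $0\le D_h\le1$ for all $h$.*

*Proof.* The upper bound is immediate, and $D_{H+1}=0$. Suppose $D_{h+1}\ge0$, and fix a branch and a pair with $n\ge1$. Then $\hat\sigma(D_{h+1})^2\le\hat PD_{h+1}^2\le\hat PD_{h+1}$. The triangle inequality for $\hat\sigma$ and AM–GM give
$$6\hat\sigma(V^*_{h+1})\sqrt\varepsilon\le6\hat\sigma(V^k_{h+1})\sqrt\varepsilon+\hat PD_{h+1}+9\varepsilon.$$
Substituting into (5) yields $PV^*_{h+1}\le\hat PV^k_{h+1}+b$. So the estimate of the branch is at least $Q^*_h(s,a)$, and this is also true when $n=0$. Taking the minimum over branches and the maximum over actions gives $D_h\ge0$. $\blacksquare$

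Now fix a branch and $\lambda\in(0,1]$, and put $\kappa=(S+1/\lambda)L\ge1$.

**Lemma 3 (Surplus).** *On the good event, for all $h,s,a$, the surplus $E=Q^k_h(s,a)-r-PV^k_{h+1}$ satisfies*
$$3E_+\le\sigma(D_{h+1})^2+\lambda\,\sigma(V^*_{h+1})^2+C\Big(\frac\kappa{1+n}+\beta\Big).$$

*Proof.* The right side is nonnegative, so it suffices to bound $3E$. If $n=0$, use $E\le1$. Otherwise, take any $g$ with values in $[-1,1]$. Multiply (3) for the indicator of $s'$ by $|g(s')|$, sum over $s'$, and apply Cauchy–Schwarz:
$$|(\hat P-P)g|\le6\sqrt{S\varepsilon\,\hat Pg^2}+30S\varepsilon+2\beta.\tag{6}$$

Since $Q^k_h(s,a)$ is at most the estimate of our branch,
$$E\le(\hat P-P)D_{h+1}+(\hat P-P)V^*_{h+1}+b.$$
Bound the first term by (6) with $g=D_{h+1}-\hat PD_{h+1}$, and the second by (5). In $b$, use $\hat\sigma(V^k_{h+1})\le\hat\sigma(D_{h+1})+\hat\sigma(V^*_{h+1})$. With AM–GM, this gives
$$\begin{aligned}3E&\le C\big(\hat\sigma(D_{h+1})\sqrt{S\varepsilon}+\hat\sigma(V^*_{h+1})\sqrt\varepsilon+S\varepsilon+\beta\big)\\&\le\tfrac12\hat\sigma(D_{h+1})^2+\tfrac\lambda2\hat\sigma(V^*_{h+1})^2+C(\kappa/n+\beta).\end{aligned}\tag{7}$$

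It remains to replace $\hat\sigma$ by $\sigma$. For $f$ with values in $[0,1]$, apply (6) to $g=(f-Pf)^2$. Since $g^2\le g$, the square-root term is at most $\frac12\hat Pg+18S\varepsilon$. Therefore
$$\hat\sigma(f)^2\le\hat Pg\le2\sigma(f)^2+96S\varepsilon+4\beta.$$
Insert this into (7) for $f=D_{h+1}$ and $f=V^*_{h+1}$, and use $1/n\le2/(1+n)$. $\blacksquare$

**Lemma 4 (Potential).** *On the good event,*
$$\rho\big(V^*_1-V^{\pi^k}_1\big)\le\lambda+CH\beta+C\kappa\,\mathbb E_k[1\wedge U_k].$$

*Proof.* Define
$$F_h=(V^k_h-V^{\pi^k}_h)+D_h^2+\lambda(1-V^*_h)^2.$$
Then $F_h\le3$ and $F_{H+1}=\lambda$. By Lemma 2, $F_1\ge V^*_1-V^{\pi^k}_1$.

Fix $h$ and $s$, and let $a=\pi^k_h(s)$. The inequality $V^*_h(s)\ge r+PV^*_{h+1}$ gives
$$D_h(s)\le PD_{h+1}+E,\qquad 0\le1-V^*_h(s)\le P(1-V^*_{h+1}).$$
We have $x^2\le y^2+2(x-y)_+$ for $x,y\in[0,1]$, and $(Pf)^2=P[f^2]-\sigma(f)^2$. Hence
$$\begin{aligned}(V^k_h-V^{\pi^k}_h)(s)&=P\big[V^k_{h+1}-V^{\pi^k}_{h+1}\big]+E,\\ D_h(s)^2&\le P\big[D_{h+1}^2\big]-\sigma(D_{h+1})^2+2E_+,\\ \lambda(1-V^*_h(s))^2&\le\lambda P\big[(1-V^*_{h+1})^2\big]-\lambda\sigma(V^*_{h+1})^2.\end{aligned}$$
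Add the three lines and apply Lemma 3. The variances cancel, leaving
$$F_h(s)\le PF_{h+1}+C\Big(\frac\kappa{1+n}+\beta\Big).\tag{8}$$

Let $\eta$ be the first step at which the partial sum defining $U_k$ exceeds $1$, and let $\eta=H+1$ if there is none. This is a stopping time, because $a^k_h$ is determined by $s^k_h$. The terms of $U_k$ before step $\eta$ sum to at most $1\wedge U_k$. Iterating (8) up to $\eta$ therefore gives
$$\rho F_1\le\mathbb E_k\big[F_\eta(s^k_\eta)+C\kappa(1\wedge U_k)\big]+CH\beta.$$
Finally, $F_\eta(s^k_\eta)\le\lambda+3\cdot\mathbf 1\{U_k>1\}\le\lambda+3(1\wedge U_k)$. $\blacksquare$

The telescoping in the last lemma is the diagonal case of the elliptical potential argument (see Abbasi-Yadkori et al., 2011).

**Lemma 5 (Counting).** *For each branch, with probability at least $1-\delta/16$,*
$$\sum_{k=1}^K\mathbb E_k[1\wedge U_k]\le CdL.$$

*Proof.* Call $(s,a)$ *scarce* if $m_{s,a}<\tau/2$. An optimal solution of the linear program gives each scarce pair more than $\tau/2$ of the budget $KH$. So there are at most $2d$ scarce pairs. If there are none, then $U_k\le2H/\tau$ on every trajectory, and the sum is at most $2d$. In the remaining case, $d\ge1/2$.

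Grouping the terms of $U_k$ by pairs gives
$$1+U_k=1+\sum_{s,a}\frac{n^{k+1}_{s,a}-n^k_{s,a}}{1+n^k_{s,a}}\le\prod_{s,a}\frac{1+n^{k+1}_{s,a}}{1+n^k_{s,a}}.$$
Taking logarithms and telescoping,
$$\sum_k\log(1+U_k)\le\sum_{s,a}\log\Big(1+\frac{N^{K+1}_{s,a}}{1+m_{s,a}}\Big)\le2dL+2d.$$
Here each scarce pair contributes at most $\log(1+KH)\le L$, and every other pair at most $2N^{K+1}_{s,a}/\tau$.

Put $y_k=\mathbb E_k[1\wedge U_k]$. Since $1/(1+u)\le1-(1\wedge u)/2$ for $u\ge0$, we have $\mathbb E_k[1/(1+U_k)]\le e^{-y_k/2}$. Thus $\prod_ke^{y_k/2}/(1+U_k)$ has mean at most $1$. By Markov's inequality, except with probability $e^{-4L}\le\delta/16$,
$$\tfrac12\sum_ky_k\le\sum_k\log(1+U_k)+4L\le2dL+2d+4L.$$
This is at most $CdL$ when $d\ge1/2$. $\blacksquare$

**Proof of Theorem 1.** With probability at least $1-\delta$, the conclusions of Lemmas 1 and 5 hold for both branches. This event does not involve $\lambda$, so $\lambda$ may depend on the data. Sum Lemma 4 over $k$ and restore the original scale. For either branch and every $\lambda\in(0,1]$,
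$$\mathrm{Regret}(K)\le HK\lambda+CKH^2\beta+CH(S+1/\lambda)\,dL^2.$$
Take $\lambda=L\sqrt{d/K}$ if this is at most $1$. Otherwise, $\mathrm{Regret}(K)\le HK\le HL\sqrt{dK}$ holds trivially. In both cases,
$$\mathrm{Regret}(K)\le C\big(KH^2\beta+HL\sqrt{dK}+HSdL^2\big).$$
The online branch has $(\beta,d)=(0,SA)$ and the hybrid branch has $(\beta,d)=(\nu_{\max},KH/\tau_*)$. These give the two terms of (1). Bound (2) follows from $H\nu_{\max}\le\tilde\nu_{\max}$ and $KH/\tau_*\le SA$. $\blacksquare$
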